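# Optimal Pure Dynamic Programming for Approximate Complete Set Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Complete Set Partitioning* problem, also known as *Coalition Structure Generation*, asks for a partition of $n$ agents into coalitions of maximum total value. Dynamic programming solves it by evaluating *movements*, i.e., splits of one coalition into two. Michalak et al. showed that exactly $\frac12(3^{n-1}-1)$ movements are needed to guarantee an optimal solution. We ask how many are needed to guarantee a $1/\beta$ fraction of the optimum.

We determine the exponential growth rate of this number for every fixed $\beta\ge1$. For non-negative monotone games its base is $27^{1/(\lfloor2\beta\rfloor+1)}$, with one exception: for $3/2\le\beta<5/3$ it is the real root $\theta\approx2.3146$ of $\theta(\theta-1)^2=4$. For arbitrary non-negative games the base is the maximum of this number and 2, so it takes only the values $3$, $\theta$, $3^{3/4}$ and $2$. Our lower bounds hold for all $(\max,+)$ circuits, the standard model of pure dynamic programming. They do not apply to algorithms that use other operations, such as rounding or subtraction.

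## 1. Introduction

In complete set partitioning, each subset of a set of agents has a value, and we seek the most valuable way of dividing the agents into disjoint subsets. The problem arises in team formation in multi-agent systems [13] and in combinatorial auctions [12]. Its classical solution is the dynamic programming algorithm DP [19], which considers every way of splitting every coalition in two.

Michalak et al. [10] interpreted these splits as movements in the coalition structure graph. Every set of movements $M$ then yields an algorithm $\mathrm{DP}_M$, which returns the best coalition structure reachable via $M$. Their algorithm ODP uses a smallest set that reaches all coalition structures. Any smaller set sometimes misses the optimum, which leads to our question: *How much value must be lost when fewer movements are evaluated?*

We say that an algorithm establishes the *bound* $\beta$ if it always obtains at least a $1/\beta$ fraction of the optimum. Table 1 shows the beginning of the answer.

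| Bound $\beta$ | Non-negative games | Non-negative monotone games |
|---|---|---|
| $[1,3/2)$ | $3$ | $3$ |
| $[3/2,5/3)$ | $\theta\approx2.3146$ | $\theta\approx2.3146$ |
| $[5/3,2)$ | $27^{1/4}\approx2.2795$ | $27^{1/4}\approx2.2795$ |
| $[2,5/2)$ | $2$ | $27^{1/5}\approx1.9332$ |
| $[5/2,3)$ | $2$ | $27^{1/6}\approx1.7321$ |
| $[3,7/2)$ | $2$ | $27^{1/7}\approx1.6013$ |

Table 1: The base $c$ for which $c^{n+o(n)}$ movements are necessary and sufficient.

The contributions of this article are as follows.

- **Lower bounds.** With even one movement fewer than ODP, no bound below $3/2$ is possible. For every fixed $\beta$, we prove an exponential lower bound that applies to any fixed sequence of maximisations and additions.
- **Matching sets of movements.** We attain the base of the lower bound for every fixed $\beta$. For $\beta=3/2$, this lowers the base $2.587$ of Service and Adams [16] to $2.3146$, and pure dynamic programming cannot lower it further. For monotone games and $\beta\ge2$, our algorithms inspect an exponentially small fraction of the coalition values.

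Section 2 introduces the model and states the main theorem. Section 3 proves the lower bounds. Section 4 develops a general construction of movement sets, and Section 5 uses it to prove the upper bounds. Section 6 discusses related work, including algebraic algorithms outside our model, and Section 7 concludes. Appendices A and B contain the deferred proofs.

## 2. Preliminaries

Let $A$ be a set of $n$ agents. A *coalition* is a non-empty subset of $A$, and a *game* $v$ assigns a value to each coalition. All games in this article are non-negative. A game is *monotone* if $C\subseteq C'$ implies $v(C)\le v(C')$. A *coalition structure* is a partition of $A$ into coalitions, and its value is the sum of their values. We denote the optimal value by $f(A)$.

For disjoint coalitions $C',C''$, the *movement* $m^{C',C''}=m^{C'',C'}$ replaces the coalition $C'\cup C''$ with $C'$ and $C''$. Given a set of movements $M$, a coalition structure is *reachable* if it can be obtained from $\{A\}$ by movements in $M$. The algorithm $\mathrm{DP}_M$ computes
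$$f_M(C)=\max\Big\{v(C),\ \max_{m^{C',C''}\in M:\ C'\cup C''=C}\big(f_M(C')+f_M(C'')\big)\Big\}$$
for $A$ and for the coalitions involved in $M$. Then $f_M(A)$ is the largest value of a reachable coalition structure [10, Theorem 6 and Corollary 7].

A *$(\max,+)$ circuit* has the values $v(C)$ as inputs, and each of its gates computes the maximum or the sum of two earlier quantities. Its *size* is its number of gates. In particular, $f_M(A)$ is computed by a circuit of size at most $2|M|$.

**Definition 1.** *A circuit $\Phi$ establishes the bound $\beta$ on a class of games if $f(A)/\beta\le\Phi(v)\le f(A)$ for every game $v$ in the class. A set of movements $M$ establishes $\beta$ if the circuit computing $f_M(A)$ does.*

Let $\theta$ be the real root of $\theta(\theta-1)^2=4$. Equivalently,
$$\theta^{-1}+2\theta^{-3/2}=1.\tag{1}$$
Define
$$c(\beta)=\begin{cases}\theta&\text{if }3/2\le\beta<5/3,\\ 27^{1/(\lfloor2\beta\rfloor+1)}&\text{otherwise.}\end{cases}$$

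**Theorem 2.** *Fix $\beta\ge1$. On monotone games, the minimum number of movements that establish $\beta$ and the minimum size of a $(\max,+)$ circuit that establishes $\beta$ are both $c(\beta)^{n+o(n)}$. On the class of all non-negative games, both are $\max\{2,c(\beta)\}^{n+o(n)}$.*

Throughout, $k=\lfloor2\beta\rfloor+1$, so that $(k-1)/2\le\beta<k/2$. Logarithms are binary. For non-negative numbers with sum $z$, let
$$\varphi(z_1,\dots,z_r)=\sum_{i:\,z_i>0}z_i\log(z/z_i),$$
and let $H(\sigma)=\varphi(\sigma,1-\sigma)$. The function $\varphi$ is homogeneous of degree one. We use two standard properties of entropy. The first is Gibbs' inequality: for every positive probability vector $(p_1,\dots,p_r)$,
$$\varphi(z_1,\dots,z_r)\le\sum_i z_i\log(1/p_i).\tag{2}$$
In particular, $\varphi(z_1,\dots,z_r)\le z\log r$. The second is the chain rule:
$$\varphi(z_1,\dots,z_r,z',z'')=\varphi(z_1,\dots,z_r,z'+z'')+\varphi(z',z'').\tag{3}$$

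## 3. The Operations That Cannot Be Avoided

All the lower bounds for monotone games use one family of games. Given disjoint *hidden coalitions* $C_1,\dots,C_r$ with positive weights $\omega_1,\dots,\omega_r$, let
$$v(C)=\max\big(\{0\}\cup\{\omega_i:C_i\subseteq C\}\big).\tag{4}$$
This game is monotone, and $f(A)=\sum_i\omega_i$.

### 3.1. Bounds Below 3/2

We first observe that ODP remains optimal until the bound reaches $3/2$.

**Theorem 3.** *For $1\le\beta<3/2$, the minimum number of movements that establish $\beta$ is exactly $\frac12(3^{n-1}-1)$, on either class of games.*

*Proof.* ODP finds an optimal solution with this many movements [10, Theorem 8 and Corollary 13]. Conversely, take a coalition structure $CS$ with two or three coalitions, and hide them with unit weights. Every other coalition structure has value at most $\frac23f(A)$, so $CS$ must be reachable. A movement $m^{C',C''}$ that leads to $CS$ determines it, because $CS$ consists of $C'$, $C''$ and the set of remaining agents, if any. There are $\frac12(3^{n-1}-1)$ such coalition structures. □

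### 3.2. Arbitrary Circuits

A circuit can combine many coalitions in a single addition, so a different count is needed. As in the method of Jerrum and Snir [6], we limit what one addition gate can contribute.

By distributivity, each node of a circuit computes a maximum of *terms*, each of which is a sum of inputs. Every term has a derivation tree, which follows one predecessor of each maximum gate and both predecessors of each addition gate. We assume that every gate has a path to the output.

**Lemma 4.** *Suppose that $\Phi(v)\le f(A)$ for all monotone games. Then the coalitions in each term of $\Phi$ are pairwise disjoint. Moreover, each addition gate can be assigned a partition of $A$ into three possibly empty parts so that any three coalitions of a term lie in three different parts of some gate's partition.*

*Proof.* Hiding a single singleton $\{a\}$ with weight 1 shows that at most one summand of a term involves the agent $a$. This proves the first claim.

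Consider an addition gate with predecessors $u'$ and $u''$. Let $U'$ be the union of all coalitions occurring in terms of $u'$, and define $U''$ likewise. Wherever this gate occurs in a derivation tree, the two subterms below it can be replaced with arbitrary terms of $u'$ and $u''$. The result is again a term of $\Phi$. Hence $U'$ and $U''$ are disjoint, and every coalition elsewhere in the tree avoids both. Assign to the gate the partition $(U',U'',A\setminus(U'\cup U''))$.

Given three leaves of a derivation tree, take the deepest of their pairwise lowest common ancestors. It is an addition gate with one of the leaves below each predecessor and the third elsewhere. □

**Theorem 5.** *Fix $\beta\ge1$. A $(\max,+)$ circuit that establishes $\beta$ on monotone games has size at least $c(\beta)^n/n^{O(1)}$. If it establishes $\beta$ on all non-negative games, its size is also at least $2^n-2$.*

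*Proof.* Choose disjoint hidden coalitions of prescribed sizes $n_1,\dots,n_r$ uniformly at random. Fix an addition gate and distinct indices $i,j,l$. The probability that $C_i,C_j,C_l$ lie in the gate's first, second and third parts, respectively, is at most
$$\frac{n_i!\,n_j!\,n_l!}{(n_i+n_j+n_l)!}\le n^{O(1)}\,2^{-\varphi(n_i,n_j,n_l)}.\tag{5}$$
Indeed, given $C_i\cup C_j\cup C_l$, at most one way of dividing this union agrees with the gate's partition. We apply (5) in two ways.

- **Arbitrary $\beta$.** Hide $k$ coalitions of size $\lfloor n/k\rfloor$ and weight 1. Some term has value at least $k/\beta>2$, so three of its coalitions contain three different hidden coalitions. By Lemma 4, the event in (5) always occurs for some gate and some indices. The union bound shows that there are at least $27^{n/k}/n^{O(1)}$ gates.

- **$\beta<5/3$.** Choose $x,y>0$ with $x+3y=1$ and $x/y=\sqrt\theta$. Hide one coalition of size $\lfloor xn\rfloor$ and weight 2, and three of size $\lfloor yn\rfloor$ and weight 1. Some term has value at least $5/\beta>3$. It must therefore collect the weight of the first hidden coalition and of at least two others. By (1), normalising $(x,y,y)$ gives $(\theta^{-1},\theta^{-3/2},\theta^{-3/2})$, so
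$$\varphi(x,y,y)=(x+3y)\log\theta=\log\theta.$$
The union bound now gives at least $\theta^n/n^{O(1)}$ gates.

Finally, the games with a single non-zero value show that each of the $2^n-1$ inputs must have a path to the output. This requires $2^n-2$ gates. □

## 4. Constructing Small Sets of Movements

To establish a bound in a monotone game, it suffices to place some of the coalitions of an optimal structure inside disjoint supersets. The other agents may go anywhere, so one movement can serve many games. This section quantifies the saving.

### 4.1. Plans

We work with disjoint sets of agents called *groups*. The *mass* of a group $G$ is $|G|/n$. A list of fewer than three groups is padded with empty groups when a plan is formed.

**Definition 6.** *A plan for a list of groups is a tree whose leaves are the groups and whose internal nodes have degree three, together with one, two or three designated start edges.*

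*For a start edge $e$ and an internal node $u$, delete the nodes on the path to $u$ from the nearer endpoint of $e$, including both ends. Let $h(e,u)$ be $\varphi$ applied to the total masses of the remaining components. The cost of $u$ is the average of $h(e,u)$ over the start edges. The cost of the plan is the largest cost of an internal node.*

*A list of groups is $b$-feasible if it has a plan of cost at most $b$.*

Intuitively, we separate the groups by random splits, beginning at $e$ and working outwards, as in the divide-and-colour method [3]. By (3), $h(e,u)$ is the sum of the entropies of the splits up to and including the split at $u$.

We write a plan with one start edge in nested brackets, the outermost split being the start edge. For example, $((1,2),(3,4))$ leaves three components at each internal node. For groups of total mass $L$, inequality (2) therefore gives plans with
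$$\text{cost}\le L\ \text{ for two groups},\qquad\text{cost}\le L\log3\ \text{ for three or four groups}.\tag{6}$$
A single group has cost zero.

Nodes far from the start edge are expensive. We spread this expense by using different start edges for different agents. For five groups of mass $y$, this reduces the cost from about $9.61y$ to about $8.23y$.

### 4.2. From Plans to Movements

Fix $b>0$ and $\sigma\in(0,1/2]$ such that
$$H(\sigma)+\sigma\le b.\tag{7}$$
We say that $M$ *isolates* the non-empty groups $G_1,\dots,G_j$ if some reachable coalition structure contains distinct coalitions $S_i\supseteq G_i$, with $S_i=G_i$ whenever $G_i$ has mass at most $\sigma$.

**Theorem 7.** *Fix $b$ and $\sigma$ as above, an integer $g\ge3$, and $\varepsilon>0$. For all sufficiently large $n$, some set of at most $2^{(b+\varepsilon)n}$ movements isolates every $b$-feasible list of at most $g$ groups.*

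The proof is in Appendix A. The theorem reduces our task to a question about lists of numbers.

**Corollary 8.** *Suppose that (7) holds. Suppose also that every list of positive masses with sum 1, in which any two masses sum to more than $\sigma$, has a random $b$-feasible sublist that includes each member with probability at least $1/\beta$. Then $2^{bn+o(n)}$ movements establish $\beta$ on monotone games.*

*Proof.* Apply Theorem 7 with $g=\lceil2/\sigma\rceil+1$, and add all movements that split a coalition of at most $\sigma n$ agents. By (7), at most $2^{(H(\sigma)+\sigma)n}\le2^{bn}$ movements are added.

Take the coalitions of an optimal structure as groups. Merge two groups whenever their total mass is at most $\sigma$, until this is no longer possible. At most $g$ groups remain. Call the sum of the values of a group's original coalitions its *worth*. By averaging, some $b$-feasible sublist has total worth at least $f(A)/\beta$.

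Isolate this sublist. A group of mass greater than $\sigma$ is a single original coalition, so by monotonicity the value of its superset is at least its worth. Every other selected group is obtained exactly and can be split into its original coalitions. All remaining coalitions have non-negative values. Hence $f_M(A)\ge f(A)/\beta$. Since $\varepsilon$ is arbitrary, the claim follows. □

## 5. Choosing the Coalitions to Keep

We now verify the hypothesis of Corollary 8 with $b=\log c(\beta)$. Bounds below $3/2$ are already covered by Theorem 3.

### 5.1. Bounds Between 3/2 and 2

**Theorem 9.** *On monotone games, $27^{n/4+o(n)}$ movements establish the bound $5/3$, and $\theta^{n+o(n)}$ movements establish the bound $3/2$.*

*Proof.* Let $b_1=\frac34\log3>1.188$ and $b_2=\log\theta>b_1$. Take $\sigma=0.3$, for which $H(\sigma)+\sigma<1.182$. Let the masses be $x_1\ge\dots\ge x_r$. Since any two sum to more than $0.3>2/7$, we have $r\le6$.

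By (6), every pair is $b_1$-feasible, as is every list of at most four groups with total mass at most $3/4$. By (1) and (2),
$$\varphi(z_1,z_2,z_3)\le b_2\big(z_1+\tfrac32z_2+\tfrac32z_3\big).\tag{8}$$
We distinguish four cases.

- **Case 1: $r\le3$.** Take all the groups if $r\le2$, and a uniformly random pair otherwise. Each group is included with probability at least $2/3$.

- **Case 2: $r=4$.** The list $\{2,3,4\}$ has mass at most $3/4$. For $b_1$, choose it with probability $2/5$, and choose each pair $\{1,i\}$ with probability $1/5$. Each group is included with probability $3/5$.

  For $b_2$, the list $\{1,3,4\}$ is also feasible by (8), since $x_2\ge(x_3+x_4)/2$. A uniform choice among $\{1,2\}$, $\{1,3,4\}$ and $\{2,3,4\}$ gives probability $2/3$.

- **Case 3: $r=5$.** Every triple omits two groups, so its mass is below $0.7$. A uniformly random triple gives probability $3/5$ for $b_1$.

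  For $b_2$, consider the plan $((2,3),(4,5))$. Its nodes cost $\varphi(x_4+x_5,x_2,x_3)$ and $\varphi(x_2+x_3,x_4,x_5)$. Both are at most $b_2$ by (8), since $x_1$ is at least the average of either pair. A uniform choice among $\{2,3,4,5\}$, $\{1,2,3\}$ and $\{1,4,5\}$ gives probability $2/3$.

- **Case 4: $r=6$.** Any four groups have mass below $0.7$. Choosing four uniformly gives probability $2/3$.

Corollary 8 completes the proof. □

### 5.2. Bounds of 2 and Above

Now let $k\ge5$. In this subsection and in Appendix B, we multiply all masses and costs by $k$. The total mass is then $k$, and the permitted cost is
$$B=\log27=4.75488\ldots$$
We take $\sigma=s/k$, with $s$ as in Table 2. Any two groups now have total mass greater than $s$.

Condition (7) becomes $\varphi(s,k-s)+s\le B$. Its left-hand side increases with $k$, so it suffices to check the largest $k$ in each row. For $k\ge100$, we take any sufficiently small $s>0$.

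| $k$ | $s$ | Upper bound on $\varphi(s,k-s)+s$ | $J$ |
|---|---|---|---|
| 5–6 | 0.95 | 4.732 | 5 |
| 7–11 | 0.75 | 4.701 | 6 |
| 12–23 | 0.62 | 4.735 | 7 |
| 24–49 | 0.52 | 4.677 | 8 |
| 50–99 | 0.46 | 4.688 | 9 |

Table 2: The merging threshold $s$ and the resulting limit $J$ on the number of groups in a bin.

We distribute the groups among $k-1$ *bins*, using a two-copy version of Graham's scheduling rule [5]. The groups are processed in non-increasing order of mass, and each is placed in the two bins with the smallest current loads. If $k$ is odd, we pair up the bins in advance and break ties so that paired bins always receive the same groups. Set $\eta=0$ if $k$ is odd and $\eta=1$ if $k$ is even.

**Lemma 10.** *Suppose that a bin ends with $j\ge2$ groups, of masses $y_1\ge\dots\ge y_j$ and total mass $L$. Then*
$$(k-1)L-(k-3)y_j-\eta y_1\le2k.\tag{9}$$
*Moreover, if $j=3$ then $L\le3$, and if $k\le99$ then $j\le J$.*

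A bin with three groups thus costs at most $3\log3=B$, which matches the lower bound of Theorem 5. The next lemma states that no other bin exceeds this cost. Both lemmas are proved in Appendix B.

**Lemma 11.** *The groups in every non-empty bin have a plan of cost at most $B$.*

*Proof of Theorem 2.* The lower bounds follow from Theorem 5, because $M$ yields a circuit of size at most $2|M|$. For the same reason, it suffices to prove the upper bounds for movements.

Consider monotone games. Theorems 3 and 9 cover $\beta<2$. For $\beta\ge2$, a uniformly random bin contains each group with probability $2/(k-1)\ge1/\beta$. Lemma 11 and Corollary 8 then give $27^{n/k+o(n)}$ movements.

For general non-negative games, take the set constructed for monotone games and add the at most $n2^{n-1}$ movements that split off a single agent. The game $\bar v(C)=\max_{\emptyset\ne C'\subseteq C}v(C')$ is monotone and satisfies $\bar v\ge v$. Hence some reachable structure has $\bar v$-value at least $f(A)/\beta$. The added movements reduce each of its coalitions to its most valuable subset, and the discarded singletons have non-negative values. □

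The sets of movements do not depend on $v$. For each fixed $\varepsilon>0$, the construction in Appendix A samples a suitable set in time $2^{(b+\varepsilon)n}n^{O(1)}$, with failure probability at most $2^{-n}$. Running the algorithms for a fixed finite list of decreasing bounds gives an anytime algorithm that reaches each bound at the rate in Theorem 2.

## 6. Related Work

Sandholm et al. [13] initiated the study of the minimum search needed to establish a bound, measured by the number of coalition structures examined. Michalak et al. [10] determined the minimum number of movements for exact optimisation, and the count in Theorem 3 is theirs. Later exact algorithms, such as that of Taguelmimt et al. [18], choose in advance the coalition sizes to be evaluated. The remaining relevant work falls into three classes.

- **Combinatorial approximation algorithms.** The closest results are due to Service and Adams [15, 16]. They obtained the bound $3/2$ deterministically in time $O(\sqrt n\,2.83^n)$ and with randomisation in time $O(\sqrt n\,2.587^n)$. They also obtained the bound 4 in time $O(2^n)$. Service [14] additionally treats monotone games. The ideas of keeping a valuable part of an optimal structure, enclosing it in random supersets, and passing to the best subset of each coalition come from this line of work.

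  Our construction also uses divide-and-colour [3] and products of set families over blocks of the ground set, as in [4, 11]. To these we add the averaging over start edges and the selection arguments of Section 5, which yield the optimal base.

- **Lower bounds for pure dynamic programming.** Jerrum and Snir [6] proved lower bounds for exact computation over semirings; for more recent examples, see [8, 9]. Jukna and Seiwert [7] proved the first lower bounds for approximating $(\max,+)$ circuits. They also showed that a slight change in the approximation factor can change the required size drastically. Lemma 4 is a three-part decomposition in the spirit of their rectangle bound. We are not aware of earlier matching bounds for approximate set partitioning.

- **Algebraic algorithms.** Björklund et al. [1, 2] solve the problem for integer values of magnitude at most $W$ in time $2^nW\operatorname{poly}(n,\log W)$. Rounding the values gives any fixed bound $\beta>1$ on non-negative games with $2^nn^{O(1)}$ operations; see Stoian [17] for approximation schemes of this kind. Stoian [20] has also obtained a base slightly below 3 for exact min-sum subset convolution on integers.

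  These algorithms are not $(\max,+)$ circuits, and for $1<\beta<2$ the rounding approach is asymptotically faster than ours. Theorem 2 shows that this gap is unavoidable: on non-negative games, pure dynamic programming attains the base 2 exactly when $\beta\ge2$.

## 7. Conclusions and Future Work

We determined the exponential cost of every fixed worst-case bound for pure dynamic programming, on both non-negative and monotone games. In each case, a suitable subset of DP's own movements matches the best $(\max,+)$ circuit up to a subexponential factor.

Our upper bounds are asymptotic, and we make no claim about running times for small $n$. It would be useful to find explicit sets of movements with small overheads. Another open question is how quickly unrestricted algorithms can establish a given bound on monotone games.

## Appendix A. Proofs for Section 4

*Proof of Theorem 7.* Let $q$ be a multiple of 6 with $(3b+g)/q<\varepsilon/2$. Fix a list of at most $g$ masses, all multiples of $1/n$, and a plan for them of cost at most $b$. We construct a random set of at most $2^{(b+\varepsilon/2+o(1))n}$ movements that isolates any given groups $G_i$ of these masses with probability $1-o(1)$. All estimates are uniform in the masses and the groups. Movements with an empty part are omitted throughout.

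**Step 1: districts.** Partition $A$ uniformly at random into *districts* $D_1,\dots,D_q$ whose sizes differ by at most one. Assign the start edges to the districts cyclically, and let $e_d$ be the edge assigned to $D_d$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\Big||G_i\cap D_d|-|G_i|/q\Big|\le n^{2/3}\quad\text{for all }i,d.\tag{A.1}$$
We assume (A.1) when analysing the probability of success.

**Step 2: splitting a district.** To *sample splits* of a set with masses $(y,y')$, perform
$$\big\lceil2^{(\varphi(y,y')/q+1/q^2)n}\big\rceil$$
independent trials. In each trial, every agent of the set independently joins the first part with probability $y/(y+y')$ and the second part otherwise. The masses $(0,0)$ will only occur for the empty set, whose split is trivial.

Sample splits of $D_d$ with the masses of the two sides of $e_d$, and hand each part to the endpoint on its side. Whenever an internal node $u$ is handed a set $S$, it samples splits of $S$ with the masses of its two branches leading away from $e_d$. It hands each part to the neighbour in the corresponding branch.

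For each resulting split $(S',S'')$, record the triple $(D_d\setminus S,S',S'')$ in a list $\Lambda_{u,d}$. Its three entries are indexed by the three branches at $u$. At most $g$ rounds of sampling lead to a triple, so (3) gives
$$|\Lambda_{u,d}|\le2^{(h(e_d,u)/q+g/q^2)n+g}.\tag{A.2}$$

Call a set *good* for a branch if it contains $G_i\cap D_d$ for every group in that branch. Consider a trial that splits $D_d$ at the start edge, or a good set at an internal node. Every non-zero probability used in the trial is at least $1/n$. By (A.1), both parts are good with probability at least
$$2^{-\varphi(y,y')n/q}\,n^{-2gn^{2/3}}=2^{-\varphi(y,y')n/q-o(n)}.$$
Thus some trial succeeds with probability $1-o(1)$.

Follow the first successful trial at the start edge and then at each internal node. With probability $1-o(1)$, this partitions every district $D_d$ into sets $S_{i,d}\supseteq G_i\cap D_d$, one for each leaf. At every internal node $u$, the triple induced by this partition belongs to $\Lambda_{u,d}$.

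**Step 3: combining the districts.** For each $u$, choose one triple from each of $\Lambda_{u,1},\dots,\Lambda_{u,q}$ in all possible ways, and take unions branch by branch. Each start edge is used equally often, so by (A.2) there are at most $2^{(b+g/q+o(1))n}$ resulting triples. For each of them, in every order $(T_1,T_2,T_3)$, include the movements $m^{T_1,T_2}$ and $m^{T_1\cup T_2,T_3}$.

The partition of $A$ into the sets $S_i=\bigcup_dS_{i,d}\supseteq G_i$ is now reachable. To reach it, split $A$ across any edge of the tree, and then split at the internal nodes, working outwards from that edge.

**Step 4: trimming.** Let $G_i$ be a non-empty group of mass at most $\sigma$, and let $u$ be the neighbour of its leaf. We reduce $S_i$ to $G_i$ by splitting off $S_{i,d}\setminus G_i$ for $d=1,\dots,q$ in turn. The $d$-th movement is determined by:

- the set $G_i\cap(D_1\cup\dots\cup D_d)$, which has at most $\sigma dn/q+dn^{2/3}$ agents by (A.1);
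- one triple from each of $\Lambda_{u,d},\dots,\Lambda_{u,q}$.

Include the movements arising from all subsets of the first $d$ districts within this size limit and all choices of triples. There are at most $2^{(dH(\sigma)/q+o(1))n}$ such subsets. The districts $d,\dots,q$ are covered by complete cycles of start edges comprising at most $q-d+3$ districts. By (A.2), there are therefore at most $2^{((q-d+3)b/q+g/q+o(1))n}$ choices of triples. Since $H(\sigma)\le b$, this step adds at most
$$2^{(b+(3b+g)/q+o(1))n}\le2^{(b+\varepsilon/2+o(1))n}$$
movements.

**Step 5: all lists of groups.** The construction depends on the masses and the plan, but not on the groups themselves. There are $n^{O(1)}$ choices of masses and plans. For each choice, take the union of $(g+1)n$ independent repetitions. For large $n$, the total number of movements is at most $2^{(b+\varepsilon)n}$, and each repetition isolates a given list with probability at least $1/2$.

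There are at most $(g+1)^n$ lists of groups. The probability that some $b$-feasible list is not isolated is thus at most $(g+1)^n2^{-(g+1)n}\le2^{-n}$. □

## Appendix B. Proofs for Section 5

We first record some consequences of (9). Dividing it by $2k$ gives an inequality $\sum_iw_iy_i\le1$, whose coefficients have the partial sums
$$W_i=\frac{i(k-1)-\eta}{2k}\quad(i<j),\qquad W_j=\frac{(j-1)(k-1)+2-\eta}{2k}.$$
Since the masses are non-increasing, summation by parts shows that, for $K\ge0$,
$$\text{if }\ \alpha_1+\dots+\alpha_i\le KW_i\ \text{ for all }i\le j,\ \text{ then }\ \sum_i\alpha_iy_i\le K.\tag{B.1}$$
Taking every $\alpha_i=1$ gives
$$L\le\max\Big\{\frac{2k}{k-2},\ \frac{2kj}{(j-1)(k-1)+1}\Big\}.\tag{B.2}$$

For $j\ge3$, each $W_i$ is non-decreasing in $k$ when $\eta$ is fixed, and is smaller for $\eta=1$ than for $\eta=0$. We may therefore replace $k$ by any even $k_0$ with $6\le k_0\le k$ in (B.1) and (B.2). Direct substitution shows that we may also use $k_0=6$ when $k=5$ and $j\in\{4,5\}$, and $k_0=8$ when $k=7$ and $j=6$.

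*Proof of Lemma 10.* Let $X$ be the bin, let $\mu=y_j$, and let $Y$ be the other bin that receives the last group of $X$. Consider the moment just before this group is placed. Let $\lambda=L-\mu$ and $\lambda'$ be the loads of $X$ and $Y$. Each of the other $k-3$ bins has load at least $\lambda$, and the final total load is $2k$. Hence
$$(k-2)\lambda+\lambda'+2\mu\le2k.\tag{B.3}$$

If $k$ is odd, then $\lambda'=\lambda$. If $k$ is even, we claim that $\lambda'\ge\lambda-y_1$. This is clear if every group of $X$ is also in $Y$. Otherwise, consider the last group placed in $X$ but not in $Y$. Just before its placement, $Y$ was at least as heavy as $X$, and $Y$ received all later groups of $X$. The claim follows. Substituting into (B.3) proves (9).

**Three groups.** Suppose that $j=3$, so that $\lambda\ge2\mu$. For odd $k$, inequality (B.3) gives
$$2k\ge(k-1)\lambda+2\mu=\tfrac{2k}3L+\big(\tfrac k3-1\big)(\lambda-2\mu),$$
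so $L\le3$. For even $k$, we show below that $\lambda'\ge2\mu$. Then
$$2k\ge(k-2)\lambda+4\mu=\tfrac{2k}3L+\big(\tfrac k3-2\big)(\lambda-2\mu),$$
and $L\le3$ because $k\ge6$.

Suppose, for a contradiction, that $\lambda'<2\mu$. Every group placed so far has mass at least $\mu$, so $Y$ holds at most one group. As long as $Y$ is empty and is not chosen, only empty bins receive groups. Since $X$ holds two groups, $Y$ has been chosen exactly once. Call that placement the *special step*.

Before the special step, every bin held at most one group. After it, only bins of load at most $\lambda'<2\mu$ received groups. No bin is now empty, so every bin holds one or two groups.

Let $Z\ne Y$ be a bin holding a single group. This group has mass at least $\lambda$, so its other bin $Z'$ is neither $X$ nor $Y$, and the first group of $Z'$ has mass at least $\lambda$. The bin $Z'$ did not receive a second group before the special step. It did not receive one afterwards, since $\lambda>\lambda'$. Nor did it receive one at the special step, when both $X$ and $Y$ were lighter.

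Thus the single-group bins other than $Y$ come in pairs, and the total number of copies of groups in the bins is odd. This is impossible, since every group is placed twice.

**The number of groups.** We have $y_{j-1}+y_j>s$, and hence $y_i>s/2$ for all $i<j$. Since $w_{j-1}\ge w_j$, it follows that $1\ge\sum_iw_iy_i>W_js/2$, that is, $W_j<2/s$. If $j>J$, then in the five rows of Table 2 the value of $W_j$ is at least
$$\tfrac{26}{12},\quad\tfrac{43}{16},\quad\tfrac{78}{24},\quad\tfrac{185}{48},\quad\tfrac{442}{100},$$
respectively. Each of these exceeds the corresponding $2/s$, so $j\le J$. □

For bins with many groups, we need one further estimate.

**Lemma 12.** *Any list of at least three non-empty groups with total mass $L$ has a plan of cost at most $\frac{36}{17}L$.*

*Proof.* Recursively divide the list into two non-empty sublists whose masses are as close as possible, and use the first division as the start edge. Fix an internal node. Let $L=m_0,m_1,\dots,m_t$ be the masses of the lists divided on the way to it, the last being the list divided at the node itself. By (2) and (3), the node costs at most $\sum_im_i$.

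Let $\mu$ be the smallest mass in the last list, so that $m_t\ge2\mu$. For $1\le i\le t$ we have $m_i-(m_{i-1}-m_i)\le\mu$. Otherwise, moving the group of mass $\mu$ to the other side would improve that division. Hence $m_i-\mu\le(L-\mu)/2^i$, and in particular $\mu\le L/(2^t+1)$. Therefore
$$\sum_im_i\le(t+1)\mu+(2-2^{-t})(L-\mu)\le\Big(2+\frac{t-2}{2^t+1}\Big)L,$$
where the second step uses the fact that the coefficient $t-1+2^{-t}$ of $\mu$ is non-negative. The last fraction is largest at $t=4$, where it equals $2/17$. □

*Proof of Lemma 11.* Number the groups of the bin in non-increasing order of mass. We distinguish cases by their number $j$, using Lemma 10 to restrict $k$.

- **Case 1: $j\le4$.** One group has cost zero. For $j=2$, inequality (9) gives $(k-2)y_1+2y_2\le2k$, so $L\le4<B$. For $j=3$, Lemma 10 gives $L\le3$. For $j=4$, inequality (B.2) with $k_0=6$ gives $L\le3$. In each case, (6) applies.

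- **Case 2: $j=5$.** Use $k_0=6$, so that $L\le3$. Join a central node to leaf 1 and to two nodes carrying the leaf pairs $\{2,5\}$ and $\{3,4\}$. The start edges are the two internal edges. The central node costs at most $L\log3\le B$.

  For a pair $\{i,i'\}$, put $R=L-y_i-y_{i'}$. By (3), the node carrying this pair costs
$$\varphi(y_i,y_{i'},R)+\tfrac12\varphi(y_1,R-y_1).$$
Apply (2) to the first summand with the probabilities in Table 3, and to the second with $(1/3,2/3)$. This bounds the cost by a linear form $\sum_l\alpha_ly_l$. Table 3 verifies the hypothesis of (B.1) with $K=B$.

- **Case 3: $j=6$.** Here $k\ge7$. Use $k_0=8$, so that $L\le8/3$. Join a central node to three nodes carrying $\{1,6\}$, $\{2,5\}$ and $\{3,4\}$. The start edges are the three internal edges. The central node costs at most $L\log3<B$. By (2) and (3), the node carrying $\{i,i'\}$ costs at most
$$\varphi(y_i,y_{i'},R)+\tfrac23R,$$
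with $R$ as above. Apply (2) and (B.1) as shown in Table 3.

- **Case 4: $j=7$.** Here $k\ge12$, and we use $k_0=12$. Take the plan $((1,(3,5)),((2,6),(4,7)))$. With a single start edge, costs do not decrease away from that edge. It therefore suffices to check the nodes carrying $\{3,5\}$, $\{2,6\}$ and $\{4,7\}$. Their costs are, respectively,
$$\varphi(y_3,\ y_5,\ y_1,\ y_2+y_4+y_6+y_7),$$
$$\varphi(y_2,\ y_6,\ y_4+y_7,\ y_1+y_3+y_5),$$
$$\varphi(y_4,\ y_7,\ y_2+y_6,\ y_1+y_3+y_5).$$
Again, apply (2) and (B.1) as shown in Table 3.

| $j$ | Node | Probabilities in (2) | Partial sums for $i=1,\dots,j$ |
|---|---|---|---|
| 5 | $\{2,5\}$ | $0.245,\ 0.155,\ 0.6$ | 1.530, 3.560, 4.590, 5.620, 8.310 |
| 5 | $\{3,4\}$ | $0.2,\ 0.2,\ 0.6$ | 1.530, 2.560, 4.882, 7.204, 8.234 |
| 5 | **Limit** | | **1.584, 3.566, 5.547, 7.528, 8.321** |
| 6 | $\{1,6\}$ | $0.3,\ 0.1,\ 0.6$ | 1.737, 3.141, 4.545, 5.949, 7.353, 10.675 |
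| 6 | $\{2,5\}$ | $1/6,\ 1/6,\ 2/3$ | 1.252, 3.837, 5.089, 6.341, 8.926, 10.178 |
| 6 | $\{3,4\}$ | $1/6,\ 1/6,\ 2/3$ | 1.252, 2.504, 5.089, 7.674, 8.926, 10.178 |
| 6 | **Limit** | | **1.783, 3.863, 5.943, 8.023, 10.104, 10.698** |
| 7 | $\{3,5\}$ | $1/9,\ 1/9,\ 1/3,\ 4/9$ | 1.585, 2.755, 5.925, 7.095, 10.265, 11.435, 12.605 |
| 7 | $\{2,6\}$ | $1/8,\ 1/8,\ 1/4,\ 1/2$ | 1, 4, 5, 7, 8, 11, 13 |
| 7 | $\{4,7\}$ | $1/8,\ 1/8,\ 1/4,\ 1/2$ | 1, 3, 4, 7, 8, 10, 13 |
| 7 | **Limit** | | **1.981, 4.160, 6.339, 8.519, 10.698, 12.877, 13.274** |

Table 3: The sums $\alpha_1+\dots+\alpha_i$, with each coefficient rounded up, and the limits $BW_i$ at $k_0$, rounded down.

- **Case 5: $j=8$.** Here $k\ge24$, so (B.2) gives $L\le384/162$. In the plan $(((1,2),(3,4)),((5,6),(7,8)))$, every node leaves at most four components. The cost is at most $2L<4.741<B$.

- **Case 6: $j=9$.** Here $k\ge50$, so $L\le900/393$. Take the plan $(((1,2),(3,4)),((5,6),(7,(8,9))))$. Every node other than the one carrying $\{8,9\}$ leaves at most four components and costs at most $2L$. The remaining node costs
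$$\varphi(y_1+y_2+y_3+y_4,\ y_5+y_6,\ y_7,\ y_8,\ y_9).$$
Apply (2) with $(4/9,2/9,1/9,1/9,1/9)$. The resulting coefficients of $y_1,\dots,y_9$ are non-decreasing, and their mean is $\log9-10/9<2.059$. By Chebyshev's sum inequality, the cost is at most $2.059L<4.716<B$.

- **Case 7: $j\ge10$.** Here $k\ge100$. The right-hand side of (B.2) is non-increasing in $j$, so $L\le2000/892$. Lemma 12 gives a plan of cost at most $\frac{36}{17}L<4.749<B$. □
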